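# A Tape Hierarchy for Real-Time Intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavane (2013) showed that lookup tables come arbitrarily close to maximal real-time intelligence, and that $k$ work tapes outperform $k-1$ tapes in one particular environment. We strengthen both results, for every universal machine. Every $(k-1)$-tape agent is dominated by a $k$-tape agent whose expected reward under the universal mixture is never lower, and is eventually higher in every cycle by a margin of order $2^{-K(k)}$. It follows that near-maximal intelligence can be reached by agents much smaller than lookup tables. Under the universal discount, the saving in size from each additional tape exceeds every computable function at arbitrarily fine accuracies. We characterize the discount functions for which this happens. Under power discounts, the first tape gives a polynomial saving at arbitrarily fine accuracies.

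**Keywords:** intelligence measure, real-time computation, tape hierarchy, algorithmic probability, non-recursive trade-off

## 1. Introduction

A general reinforcement learning agent can be evaluated by averaging its rewards over a wide class of environments, with more weight on the simpler ones (Legg and Hutter, 2007). If such a measure is to guide the design of agents, we need to know which machines score close to the maximum, and whether a stronger machine model helps.

Gavane (2013) studied these questions for multitape Turing machines that execute one step per interaction cycle. His *approximation theorem* (thm. 15) states that for each $\varepsilon>0$ some agent is within $\varepsilon$ of maximal intelligence. That agent is a lookup table, which uses no tape and stops responding after finitely many cycles. His *tape theorem* (thm. 17) gives an environment in which $k$ tapes suffice for optimal behavior and $k-1$ do not. As he points out, this does not produce a $k$-tape agent that is more intelligent than all $(k-1)$-tape agents. The separations of Ghugare et al. (2026) between time-bounded policy classes likewise concern specially constructed tasks. Hibbard (2011) obtains hierarchies by replacing the weighted average with a different measure.

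Leike and Hutter (2015a) showed that the scores of computable policies are dense among all scores. They also showed that a suitable universal machine makes any given computable policy nearly optimal, by favoring environments that punish deviations from it. This is the obstacle to a hierarchy of intelligence: a gain in one environment may be outweighed by losses in others. Leike and Hutter (2015b, thm. 14) proved that no computable policy is exactly optimal. However, their adversarial environment depends on the policy, so the argument gives no margin that is uniform over a class of agents.

In this paper, we obtain such a margin for every universal machine, together with a computable bound on the time at which the gain begins (Theorem 11). The tape theorem thereby extends from one environment to the whole mixture. The approximation theorem is strengthened in two ways.

- The $\varepsilon$-optimal agent can be chosen to have $k$ tapes and a higher long-run reward than every $\varepsilon$-optimal agent with fewer tapes (Corollary 12).
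- For far-sighted discounts and arbitrarily small $\varepsilon$, it can be much smaller than every $\varepsilon$-optimal agent with fewer tapes. The saving has no computable bound exactly when the discount is not effectively summable (Theorem 14), as is the case for the universal discount (Corollary 15). For power discounts, the first tape gives a polynomial saving (Theorem 16).

Several ingredients come from earlier work. The underlying language separation is due to Aanderaa (1974). Diagonalizing against agents and deviating where their prospects are poor follows Legg (2006) and Leike and Hutter (2015b). Waiting for an enumerated semimeasure to commit its mass is a familiar technique in algorithmic information theory (for example, Gács, 1983). Non-recursive trade-offs for exact language recognition go back to Meyer and Fischer (1971).

Sections 2 and 3 define the agents and the measure. Section 4 constructs the environments that we need, Section 5 contains the results, and Section 6 discusses their scope.

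## 2. Real-Time Agents

The perception space $\mathcal P=\mathcal O\times\mathcal R$ and the action space $\mathcal A$ are finite, with $|\mathcal O|,|\mathcal A|\ge2$ and $\{0,1\}\subseteq\mathcal R\subset\mathbb Q\cap[0,1]$. We write $r(e)$ for the reward in a perception $e$ and $\ell(x)$ for the length of a sequence $x$. In each cycle, the perception precedes the action. Logarithms have base 2.

**Definition 1 (Policy/Environment)** *A policy $p$ assigns an action to each nonempty perception sequence, and $p(x)$ denotes the sequence of its $\ell(x)$ actions along $x$. An environment $\mu$ assigns a probability $\mu(x\mid y)$ to perceptions $x$ given actions $y$. This probability depends only on $x$ and the first $\ell(x)-1$ actions, and satisfies $\mu(\epsilon)\le1$ and $\sum_{e\in\mathcal P}\mu(xe\mid y)\le\mu(x\mid y)$.*

Let $\mu^p(x):=\mu(x\mid p(x))$ and $\mu^p(X):=\sum_{x\in X}\mu^p(x)$. If $X$ is a prefix-free set of extensions of $z$, then

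$$\mu^p(X)\le\mu^p(z).\tag{1}$$

The inequalities in Definition 1 may be strict, so an environment may stop generating perceptions. Environments are not required to compute in real time.

**Definition 2 (Agent)** *An agent $T$ has a finite state set $S$, an initial state, and $j\ge0$ initially blank single-head tapes over a finite alphabet $W$. In each cycle it applies a transition function*
$$S\times\mathcal P\times W^j\to S\times\mathcal A\times W^j\times\{\text{left},\text{right},\text{stay}\}^j$$
*once. Its size is $|T|:=|S|\,|W|^j$, where $|W|=1$ if $j=0$. It is a $k$-tape agent if $j\le k$.*

These are Gavane's agents, with the interface and any halting behavior absorbed into the transition function. The size is proportional to the number of rows in the transition table. Up to renaming, the $k$-tape agents of size at most $s$ form a finite set that can be listed from $k$ and $s$. We use the same symbol for an agent and its policy.

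We rely on the same separation as Gavane. It is due to Aanderaa (1974), and in the bounded-delay form to Paul, Seiferas, and Simon (1981, thm. 3).

**Theorem 3 (Aanderaa)** *For each $k\ge1$ there is a language $L_k$ over an alphabet $\Sigma_k$ of $3k$ letters with the following properties. A deterministic machine with $k$ pushdown stores, constructible from $k$, decides $L_k$ in real time with at most one push or pop per letter. No deterministic Turing machine with one-way input and $k-1$ work tapes decides $L_k$ using a bounded number of steps on each letter and on the end marker $\#$.*

## 3. The Intelligence Measure

Fix an arbitrary universal prefix machine $U$, and let $K$ denote its prefix complexity. Let $\mu_0,\mu_1,\dots$ be the standard effective enumeration of the lower semicomputable environments. The mixture $\xi:=\sum_i2^{-K(i)}\mu_i$ is itself a lower semicomputable environment.

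If a family of environments $\rho_{k,n}$ is uniformly lower semicomputable, then an index of $\rho_{k,n}$ can be computed from $(k,n)$. Hence, for some constant $c_0>0$,

$$\xi\ge c_0\,2^{-K(k,n)}\rho_{k,n}\quad\text{for all }k,n.\tag{2}$$

A *discount function* is a positive lower semicomputable function $\gamma$ with $\sum_{t\ge1}\gamma(t)\le1$. Its tail is $\Gamma(t):=\sum_{i\ge t}\gamma(i)$.

**Definition 4 (Intelligence)** *The expected reward of $p$ in cycle $t$ is $v_t(p):=\sum_{x\in\mathcal P^t}\xi^p(x)r(x_t)$. The intelligence and the long-run intelligence of $p$ are*
$$\mathcal I(p):=\sum_{t\ge1}\gamma(t)v_t(p),\qquad\mathcal I_\infty(p):=\liminf_{m\to\infty}\frac1m\sum_{t\le m}v_t(p).$$
*Let $V^*:=\sup_p\mathcal I(p)$. An agent $T$ is $\varepsilon$-optimal if $V^*-\mathcal I(T)<\varepsilon$.*

One point needs care. The formula printed by Gavane (2013, defs. 6 and 14) amounts to

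$$\widetilde{\mathcal I}(p):=\lim_{m\to\infty}\sum_{x\in\mathcal P^m}\xi^p(x)\sum_{t\le m}\gamma(t)r(x_t).$$

The limit exists because the expression is nonnegative and grows by at most $\gamma(m+1)$ from $m$ to $m+1$. The proof of the approximation theorem treats this expression as increasing in $m$. That is correct for probability measures, for which the two formulas agree. For semimeasures, the printed formula forfeits past rewards when an environment stops, whereas $\mathcal I$ retains them. This is the distinction between iterative and recursive values in Leike and Hutter (2015b). We work with $\mathcal I$, for which Gavane's proof is valid, and treat $\widetilde{\mathcal I}$ in Theorem 17.

**Definition 5 (Gap/Required Size)** *For real $s\ge1$ and $\varepsilon>0$, let*
$$\Delta_k(s):=V^*-\max\{\mathcal I(T):T\text{ is a }k\text{-tape agent},\ |T|\le s\},$$
*and let $N_k(\varepsilon)$ be the least size of an $\varepsilon$-optimal $k$-tape agent.*

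The gap lies in $[0,1]$ and is nonincreasing in $k$ and $s$. A lookup table with at most $|\mathcal P|^n$ states can copy any policy for $n$ cycles. The approximation theorem therefore takes the form

$$\Delta_0(|\mathcal P|^n)\le\Gamma(n).\tag{3}$$

## 4. Examining Environments

We now construct environments that test all $(k-1)$-tape agents in turn. After a wrong answer, the environment continues only if $\xi$ assigns appreciable probability to a continuation. It then moves to a branch on which part of that probability is lost. Since this can happen only boundedly often, each agent reaches a wrong answer after which it has almost no reward left to collect, in all environments combined.

Fix two distinct perceptions $\mathbf 0,\mathbf 1$, both with reward 1, and two distinct actions *yes* and *no*. Encode the symbols of $\Sigma_k\cup\{\#\}$ by distinct blocks in $\{\mathbf 0,\mathbf 1\}^d$, where $d:=3k+1$.

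**Definition 6 (Question)** *A question is the encoding of a sequence $w\#$ with $w\in\Sigma_k^*$. An agent's answer is its action in the last cycle of the question. The correct answer is yes if $w\in L_k$ and no otherwise. Every other action is a wrong answer.*

**Lemma 7** *From $k$ one can construct a $k$-tape agent $Q_k$ that, started with arbitrary tape contents, correctly answers every question in any sequence $b_1q_1b_2q_2\cdots$, where the $q_i$ are questions and $b_i\in\{\mathbf 0,\mathbf 1\}$.*

**Proof** The agent simulates the pushdown machine of Theorem 3, with one store on each tape. On receiving $b_i$, it writes a bottom marker under every head and resets the simulated state. It decodes blocks in its finite control. A push or pop takes at most two tape steps, so each letter is processed during the first two cycles of the following block. As $d\ge4$, the answer is available by the last cycle of the block for $\#$. The simulation uses only symbols written since the last reset. ■

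**Lemma 8** *For each $(k-1)$-tape agent $T$ and each $x\in\mathcal P^*$, there is a question that $T$ answers wrongly when it is presented immediately after $x$. The first such question in length-lexicographic order, denoted $q_k(T,x)$, is computable from $k$, $T$ and $x$.*

**Proof** Suppose that $T$ answers every question correctly after $x$. Its configuration after $x$ has finitely many nonblank squares. A machine with $k-1$ blank tapes can simulate $T$ from this configuration step for step: it marks the squares that it visits, and obtains the contents of a newly visited square from its finite control. By simulating $d$ steps for each input symbol, this machine decides $L_k$ with bounded delay, contrary to Theorem 3. So a wrongly answered question exists, and exhaustive simulation finds the first one. ■

Let $T_1,T_2,\dots$ be a list, computable uniformly in $k$, in which every $(k-1)$-tape agent occurs infinitely often.

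**Definition 9 (Examiner)** *For $k,n\ge1$, the examiner first generates $\mathbf 0$. It then performs the following round for $i=1,2,\dots$.*

1. *Let $x$ be the perceptions generated so far. Generate $q_k(T_i,x)$. Put $z:=x\,q_k(T_i,x)$, and let $y$ be the $\ell(z)$ actions received, including the answer.*
2. *If the answer is correct, generate $\mathbf 0$.*
3. *If the answer is wrong, compute nonnegative rational approximations $a_e$ increasing to $\xi(ze\mid y)$, for all $e\in\mathcal P$, until $\sum_ea_e>2^{-n}$. Then generate the perception $b\in\{\mathbf 0,\mathbf 1\}$ with the smaller $a_b$, taking $\mathbf 0$ in a tie. We call this a pardon. If the threshold is never exceeded, nothing more is generated.*

*Let $\rho_{k,n}(x\mid y)$ be 1 if the examiner, given the actions $y$, generates a sequence beginning with $x$, and 0 otherwise.*

The $\rho_{k,n}$ are uniformly lower semicomputable environments, so (2) applies. The definition is not circular, because $\xi$ and its approximation procedure are fixed beforehand.

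**Lemma 10** *There is a computable function $B(k,n,s)$ with the following property. Against any $(k-1)$-tape agent $T$ with $|T|\le s$, the examiner generates a sequence $z$ that has length at most $B(k,n,s)$, ends with a question that $T$ answers wrongly, and satisfies*
$$\sum_{e\in\mathcal P}\xi^T(ze)\le2^{-n}.\tag{4}$$

**Proof** Consider a pardon that appends $b$ to a sequence $z$. The choice of $b$ gives $a_b\le\frac12\sum_ea_e$. Therefore,

$$\xi^T(z)-\xi^T(zb)\ \ge\ \sum_{e\ne b}\xi^T(ze)\ \ge\ \sum_{e\ne b}a_e\ >\ 2^{-n-1}.$$

Along the generated sequence, $\xi^T$ is nonincreasing and lies in $[0,1]$. Hence there are fewer than $2^{n+1}$ pardons.

Compute $m$ such that every $(k-1)$-tape agent of size at most $s$ occurs at least $2^{n+1}$ times among $T_1,\dots,T_m$. The agent $T$ answers wrongly in every round with $T_i=T$. So one of the first $m$ rounds contains a wrong answer that is never pardoned. For the sequence $z$ of that round, the threshold in step 3 is never exceeded, which is (4).

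It remains to bound $\ell(z)$. The perceptions through the $m$th question are determined by the $m-1$ perceptions generated in steps 2 and 3. By Lemma 8, we can compute the resulting sequence for each of the $2^{m-1}$ possible choices, without running step 3. Let $B(k,n,s)$ be the greatest of their lengths. ■

Replacing step 3 by reward 0 forever gives a deterministic computable environment. In it, $Q_k$ receives reward 1 in every cycle and each $(k-1)$-tape agent receives only finitely many positive rewards, which already implies the tape theorem. The pardons are what allow us to control the other environments in $\xi$.

## 5. Theoretical Results

All results in this section hold for every $U$. Constants may depend on $U$, $\mathcal P$ and $\mathcal A$.

**Theorem 11** *There exist a constant $c>0$ and a function $F_k(s)$, computable in $k$ and $s$, such that the following holds with $\delta_k:=c\,2^{-K(k)}$. For each $k\ge1$ and each $(k-1)$-tape agent $T$ with $|T|\le s$, there is a $k$-tape agent $M$ with $|M|\le F_k(s)$ such that*
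$$v_t(M)\ge v_t(T)\ \text{ for all }t,\qquad v_t(M)\ge v_t(T)+\delta_k\ \text{ for all }t\ge F_k(s).$$

The margin does not depend on $T$, and $M$ does not depend on the discount function. The idea is to correct the unpardoned answer of Lemma 10. This risks at most $2^{-n}$ per cycle and gains the whole weight of the examiner, which is larger when $n$ is suitably chosen.

**Proof** A shortest program for $k$ determines both $k$ and $K(k)$. Hence, for $j\ge1$,
$$K(k,K(k)+j)\le K(k)+2\log j+O(1).$$
By (2), there is a constant $c_1>0$ such that $\xi\ge c_1j^{-2}2^{-K(k)}\rho_{k,K(k)+j}$ for all $k$ and $j$. Fix $j$ with $c_1j^{-2}\ge2^{1-j}$, and put $c:=2^{-j}$ and $n:=K(k)+j$. Then

$$\delta_k=2^{-n}\quad\text{and}\quad\xi\ge2\delta_k\,\rho_{k,n}.\tag{5}$$

Let $z$ be given by Lemma 10 for $T$, and let $\tau:=\ell(z)$. The agent $M$ simulates $T$, while its finite control checks whether the first $\tau$ perceptions equal $z$. If they do not, it continues to simulate $T$ forever. If they do, it gives the correct answer in cycle $\tau$ and runs $Q_k$ from cycle $\tau+1$ onward.

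We have $\xi^M(x)=\xi^T(x)$ unless $x$ properly extends $z$. In particular, $v_t(M)=v_t(T)$ for $t\le\tau$.

Now let $t>\tau$, and let $X_t$ be the set of extensions of $z$ of length $t$. By (1) and (4),

$$\xi^T(X_t)\le\delta_k.\tag{6}$$

Against $M$, the examiner generates $z$ and receives a correct answer. By Lemma 7, all later answers are also correct. So the examiner generates an infinite sequence $\omega$ that extends $z$ and has reward 1 in every cycle. By (5),

$$\xi^M(\omega_{1:t})\ge2\delta_k.\tag{7}$$

Since rewards lie in $[0,1]$, (6) and (7) give $v_t(M)-v_t(T)\ge\delta_k$.

Finally, $|M|$ has a computable bound in terms of $k$, $s$ and $\tau$. Also, $\tau\le B(k,n,s)$ and $n\le2\log k+O(1)$. Maximizing over this range of $n$ gives a computable $F_k(s)$ that exceeds both $|M|$ and $\tau$. ■

The order of the margin is optimal among lower semicomputable margins. Indeed, if the theorem holds with nonnegative margins $\delta'_k$, then applying it successively for $k=1,2,\dots$ gives $\sum_k\delta'_k\le1$. Every such lower semicomputable sequence is $O(2^{-K(k)})$ by the coding theorem (Li and Vitányi, 2008, §4.3).

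From now on, we take $F_k$ to be strictly increasing with $F_k(s)>s$. Applying Theorem 11 to a best $(k-1)$-tape agent of size at most $s$ yields, for every discount function,

$$\Delta_k(F_k(s))\le\Delta_{k-1}(s)-\delta_k\,\Gamma(F_k(s)).\tag{8}$$

**Corollary 12** *For each discount function, each $\varepsilon>0$ and each $k\ge1$, there is an $\varepsilon$-optimal $k$-tape agent $M$ such that $\mathcal I_\infty(M)\ge\mathcal I_\infty(T)+\delta_k/2$ for every $\varepsilon$-optimal $(k-1)$-tape agent $T$.*

**Proof** By (3), there exist $\varepsilon$-optimal $(k-1)$-tape agents. Choose one whose long-run intelligence is within $\delta_k/2$ of the supremum over these agents, and apply Theorem 11. This does not decrease $\mathcal I$, and it increases $\mathcal I_\infty$ by at least $\delta_k$. ■

For $\varepsilon>1$, every agent is $\varepsilon$-optimal. Thus a single $k$-tape agent has higher long-run intelligence than all $(k-1)$-tape agents, whatever their size.

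For $\mathcal I$ itself, (3) makes it necessary to restrict the size of the competitors. We next show that the restriction can be very generous. For fixed $k$, call a size $s$ *$f$-separating* if $\Delta_k(s)<\Delta_{k-1}(f(s))$. This means that some $k$-tape agent of size at most $s$ is more intelligent than every $(k-1)$-tape agent of size at most $f(s)$.

**Theorem 13** *Let $f\ge F_k$ be any increasing function on the positive integers, and define $s_0:=1$ and $s_{j+1}:=f(s_j)$. Let $J$ be the set of $j\ge1$ for which some integer in $[s_j,s_{j+1}]$ is not $f$-separating. Then, for every discount function,*
$$\sum_{j\in J}\Gamma(s_j)\le3/\delta_k.$$

If a larger agent can match the benefit of an extra tape, then the gap for $k-1$ tapes must have decreased. The total available decrease is at most 1.

**Proof** Let $j\in J$, and let $s\in[s_j,s_{j+1}]$ be a size that is not $f$-separating. Since $f(s)\le s_{j+2}$ and $F_k(s_{j-1})\le s_j\le s$, inequality (8) gives

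$$\Delta_{k-1}(s_{j+2})\le\Delta_{k-1}(f(s))\le\Delta_k(s)\le\Delta_k(F_k(s_{j-1}))\le\Delta_{k-1}(s_{j-1})-\delta_k\Gamma(s_j).$$

The differences $\Delta_{k-1}(s_{j-1})-\Delta_{k-1}(s_{j+2})$ are nonnegative, and their sum over all $j\ge1$ telescopes to at most 3. ■

For example, consider the geometric discount $\gamma(t)=(1-\lambda)\lambda^{t-1}$. For any $f$ and $m$, we have $\Gamma(s_m)\ge1/2$ when $\lambda$ is close enough to 1. All but at most $6/\delta_k$ of the intervals with $1\le j\le m$ then consist entirely of $f$-separating sizes.

We now fix the discount and let $\varepsilon\to0$. Call $\gamma$ *effectively summable* if there is a computable function $h$ with $\Gamma(h(n))\le2^{-n}$ for all $n$.

**Theorem 14** *For each discount function $\gamma$ and each $k\ge1$, the following are equivalent.*

*(a) There is a computable function $f$ such that $N_{k-1}(\varepsilon)\le f(N_k(\varepsilon))$ for all sufficiently small $\varepsilon$.*

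*(b) $\gamma$ is effectively summable.*

Condition (b) involves neither $U$ nor $k$. So for a given discount, either every additional tape gives a non-recursive saving under every universal machine, or none does.

**Proof** Assume (a). By enlarging $f$, we may suppose that it is increasing, that $f\ge F_k$, and that the inequality holds for all $\varepsilon>0$. If $\varepsilon>\Delta_k(s)$, then $N_k(\varepsilon)\le s$, and so $\Delta_{k-1}(f(s))<\varepsilon$. Letting $\varepsilon$ decrease to $\Delta_k(s)$ gives

$$\Delta_{k-1}(f(s))\le\Delta_k(s).\tag{9}$$

Thus no size is $f$-separating. Since $\Gamma$ is decreasing, Theorem 13 gives $m\,\Gamma(s_m)\le3/\delta_k$ for every $m$. The sequence $s_m$ is computable, so (b) follows.

Assume (b), and let $s:=N_k(\varepsilon)$. Inequality (8) for $k+1$ gives

$$\varepsilon>\Delta_k(s)\ge\delta_{k+1}\,\gamma(F_{k+1}(s)).$$

The right side is a positive lower semicomputable function of $s$. So from $s$ we can compute an integer $n(s)$ such that $2^{-n(s)}$ lies below it. By (3), $N_{k-1}(\varepsilon)\le N_0(\varepsilon)\le|\mathcal P|^{h(n(s))}$, which proves (a). ■

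A computable discount is effectively summable exactly when its sum is a computable real, so non-recursive savings occur even for some computable discounts. The most natural example, however, is the universal discount of Hutter (2005, §5.7), which weighs cycles in the same way that $\xi$ weighs environments.

**Corollary 15** *Let $\gamma(t)=2^{-K(t)}$ and $k\ge1$.*

*(a) There is $\theta_k>0$ such that $\Delta_k(F_k(s))\le(1-\theta_k)\Delta_{k-1}(s)$ for all integers $s\ge|\mathcal P|$.*

*(b) If $f$ in Theorem 13 is computable, then $|J\cap[1,m]|=O(\log^2m)$.*

*(c) For every computable $f$, there are arbitrarily small $\varepsilon$ with $N_{k-1}(\varepsilon)>f(N_k(\varepsilon))$.*

**Proof** (a) The function $\varphi(i):=F_k(|\mathcal P|^{i+1})$ is computable and strictly increasing. Hence $\gamma(\varphi(i))\ge c'\gamma(i)$ for some $c'>0$ and all $i$. With $n:=\lfloor\log_{|\mathcal P|}s\rfloor$, we obtain from (3)

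$$\Gamma(F_k(s))\ge\sum_{i\ge n}\gamma(\varphi(i))\ge c'\Gamma(n)\ge c'\Delta_{k-1}(s).$$

Now apply (8).

(b) Let $m\ge2$ and $i:=\lceil\log m\rceil$. Then $K(s_{2^i})\le2\log i+O(1)$, so $\Gamma(s_m)\ge\gamma(s_{2^i})=\Omega(1/\log^2m)$. By Theorem 13, $|J\cap[1,m]|\,\Gamma(s_m)\le3/\delta_k$.

(c) For computable $h$, we have $\Gamma(h(n))\ge\gamma(h(n))=\Omega(n^{-2})$. So $\gamma$ is not effectively summable, and Theorem 14 applies. ■

Power discounts, such as $\gamma(t)=1/(t(t+1))$, have a horizon proportional to the age of the agent (Hutter, 2006). They are effectively summable, but a tape still improves on every finite automaton.

**Theorem 16** *If $\Gamma(t)=\Theta(t^{-\alpha})$ for some $\alpha>0$, then there is $\eta>0$ such that $N_0(\varepsilon)>N_1(\varepsilon)^{1+\eta}$ for arbitrarily small $\varepsilon$.*

The overhead $F_1$ is too large for this purpose, so we use a different construction. Random memory tests defeat an $s$-state automaton within $O(\log s)$ cycles. The improved agent starts using its tape after a stretch without reward, at a time chosen so that little is lost in other environments.

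**Proof** We first define a computable environment $\mu$. Fix distinct observations $o_0,o_1$. For $m\ge2$, epoch $m$ consists of the cycles $2^m\le t<2^{m+1}$, grouped in pairs.

- In the first half of the epoch, each of the $2^{m-2}$ pairs has observations $o_0o_b$, where $b$ is a fresh uniformly random bit.
- In the second half, each pair has observations $o_1o_1$. The agent *passes* if its actions in the second cycles of these pairs reproduce the bits in reverse order, with *yes* for 1 and *no* for 0.
- The reward is 1 throughout epoch $m+1$ if the agent passes epoch $m$. All other rewards are 0.

The first three observations are $o_0$. There is a constant $w>0$ with $\xi\ge w\mu$. A fixed one-tape agent $Q$, started at the beginning of any epoch, passes that epoch and all later ones by using its tape as a stack.

Let $T$ be a 0-tape agent with at most $s$ states, where $s\ge2$. Given the history before epoch $m$, the perceptions in the second half of that epoch are fixed. The answers of $T$ are then determined by its state at the midpoint. It can therefore produce at most $s$ answer sequences, and it passes with probability at most $s\,2^{-2^{m-2}}$.

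Let $m_0$ be least with $2^{m_0-2}\ge\log s+2$, and put $a:=2^{m_0+1}=\Theta(\log s)$. Summing over $m\ge m_0$ shows that, with $\mu$-probability at least $1/2$, the agent $T$ receives no reward from cycle $a$ onward.

Since $\Gamma(t)=\Theta(t^{-\alpha})$, we can choose an integer $H$ and a power of two $D\ge2$, both independent of $s$, such that

$$\Gamma(t)/H+\Gamma(Dt)\le(w/4)\,\Gamma(2t)\quad\text{for all }t.\tag{10}$$

Put $\tau_j:=aD^j$. Let $E_j$ be the set of $x\in\mathcal P^{\tau_j-1}$ with $r(x_t)=0$ for $a\le t<\tau_j$. By (1), the numbers $\xi^T(E_j)$ are nonincreasing and lie in $[0,1]$. So for some $0\le j<H$,
$$\xi^T(E_j)-\xi^T(E_{j+1})\le1/H.$$

Let $M$ simulate $T$, except that it runs $Q$ from cycle $\tau_j$ onward if the preceding perceptions belong to $E_j$. This requires a counter and a flag in the finite control, so $|M|=O(s\tau_j)=O(s\log s)$. The intelligences of $M$ and $T$ differ only in the contributions from cycles $t\ge\tau_j$ on extensions of $E_j$.

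For $M$, this contribution is at least $(w/2)\Gamma(2\tau_j)$, since $\mu^T(E_j)\ge1/2$ and $\tau_j$ begins an epoch.

For $T$, consider first a cycle $\tau_j\le t<\tau_{j+1}$. The length-$t$ extensions of $E_j$ that end in a positive reward, together with $E_{j+1}$, form a prefix-free set of extensions of $E_j$. By (1), the former have total $\xi^T$-probability at most $1/H$. The later cycles contribute at most $\Gamma(\tau_{j+1})$. So the contribution for $T$ is at most $\Gamma(\tau_j)/H+\Gamma(D\tau_j)$.

By (10), $\mathcal I(M)-\mathcal I(T)\ge(w/4)\Gamma(2aD^H)$. Hence there are constants $C,c'>0$ with

$$\Delta_1(Cs\log s)\le\Delta_0(s)-c'(\log s)^{-\alpha}.$$

In particular, $\Delta_0(s)\ge c'(\log s)^{-\alpha}$. By (3), we also have $\Delta_0(s)=O((\log s)^{-\alpha})$. Thus $\Delta_1(Cs\log s)\le(1-\theta)\Delta_0(s)$ for some constant $\theta\in(0,1)$.

Choose $\eta>0$ with $(1+2\eta)^\alpha(1-\theta)<1$, and suppose that $N_0(\varepsilon)\le N_1(\varepsilon)^{1+\eta}$ for all sufficiently small $\varepsilon$. Arguing as for (9), we obtain for all large $s$

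$$\Delta_0(s^{1+2\eta})\le\Delta_0\big((Cs\log s)^{1+\eta}\big)\le\Delta_1(Cs\log s)\le(1-\theta)\Delta_0(s).$$

Iterating $i$ times gives $c'(1+2\eta)^{-\alpha i}(\log s)^{-\alpha}\le(1-\theta)^i$, which is false for large $i$. ■

Finally, we return to the printed formula $\widetilde{\mathcal I}$. Under that reading, the hierarchy needs no restriction on size or discount, and the approximation theorem fails.

**Theorem 17** *For every discount function, the following hold.*

*(a) For each $k\ge1$, there is a $k$-tape agent $M$ with $\widetilde{\mathcal I}(M)\ge\widetilde{\mathcal I}(T)+\delta_k\Gamma(1)/2$ for every $(k-1)$-tape agent $T$.*

*(b) The supremum of $\widetilde{\mathcal I}$ over all agents is strictly less than its supremum over all policies.*

**Proof** (a) Let $T$ and $M$ be as in the proof of Theorem 11. For $m>\tau$, their $m$th expressions in the definition of $\widetilde{\mathcal I}$ differ only on $X_m$. By (6) and (7), the difference is at least $\delta_k\sum_{t\le m}\gamma(t)$. Hence $\widetilde{\mathcal I}(M)\ge\widetilde{\mathcal I}(T)+\delta_k\Gamma(1)$. Now choose $T$ within $\delta_k\Gamma(1)/2$ of the supremum over $(k-1)$-tape agents.

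(b) Replace $L_k$ by a decidable language that no multitape Turing machine decides in linear time (Hartmanis and Stearns, 1965). Let the list $T_i$ contain every agent, with any number of tapes, infinitely often. The proof of Lemma 8 now applies to all agents. The proof of Lemma 10 then gives every agent an unpardoned wrong answer satisfying (4).

The resulting examiners $\rho_n$ have weight $\Omega(n^{-2})$ in $\xi$. Fix $n$ for which this weight is at least $2^{1-n}$. Given an agent $T$, let $p$ be a policy that follows $T$, except that it corrects the unpardoned answer and answers all subsequent questions correctly. Inequalities (6) and (7) hold with $p$ in place of $M$ and $2^{-n}$ in place of $\delta_k$. As in (a), $\widetilde{\mathcal I}(p)\ge\widetilde{\mathcal I}(T)+2^{-n}\Gamma(1)$, and this margin is independent of $T$. ■

## 6. Conclusion

An additional tape allows any real-time agent to be improved under the whole universal mixture, with no loss in any cycle and with an eventual margin that does not depend on the agent. The choice of universal machine affects the margin, but it cannot remove the hierarchy. For sufficiently far-sighted discounts, the hierarchy yields near-maximally intelligent agents that are much smaller than any lookup table of the same quality.

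The results have three limitations. The agents are deterministic, and we prove their existence without giving an algorithm that finds them. The bound $F_k$ is computable, but we have not estimated its growth. The savings in $N_k(\varepsilon)$ are proved for arbitrarily small $\varepsilon$ rather than for all small $\varepsilon$, and we claim no asymptotic saving for a fixed geometric discount.
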